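# Dealer Competition and Price Disclosure in Multi-Task Credit Market Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax regret in the multi-task bond pricing model of Javanmard, Ji and Xu when the best rival quote follows the law generated by their $N$-dealer equilibrium. We assume that this law is known, that private shocks have a smooth positive density on a compact interval, and that the optimal quote is interior and nondegenerate over a known range of yields.

Suppose that only the winner sees the best rival quote. For one security, $d$ features and $T\ge16d$ rounds, the minimax regret has order $d$ with two dealers, $d\log\log(T/d)$ with three, and $d\log(T/d)$ with four or more. Publishing traded prices gives order $d$ for every fixed $N$, while disclosing only wins and losses gives order $d\log(T/d)$.

In each case we also find the rate, up to constants, for any number of securities, any arrival distribution and any level of heterogeneity. The upper bound allows adversarial contexts and unknown heterogeneity. The policy attaining it is not claimed to be computationally efficient.

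## 1. Introduction

A client who wants to buy a corporate bond typically sends a request for quote to a few dealers and trades with the cheapest. What the dealers learn afterwards depends on the venue. The winner may be told the second-best price, called the *cover*. The traded price may be published. Or each dealer may learn only whether it won.

Javanmard, Ji and Xu [1] study a dealer who learns to quote on $M$ related securities under the cover rule. The best rival yield is linear in a $d$-dimensional context, plus noise. For Gaussian noise, they prove a regret bound that grows with $\log T$ and contains an additive term $Md$. They give no lower bound.

Their Appendix B justifies the linear model by deriving it from an equilibrium among $N$ dealers. The resulting noise is the largest of $N-1$ bounded markups. Its density jumps at the upper end of its support and behaves like $z^{N-2}$ at the lower end. Such endpoints can carry infinite Fisher information, and censoring decides which one the dealer sees. The cover exposes the lower end, while a published price exposes the upper end.

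### 1.1. The research question and our results

> *Against equilibrium rivals, how small can the regret be, and how does it depend on the number of dealers, the disclosure rule and the similarity of the securities?*

We answer this question for a known noise law and interior, nondegenerate optimal quotes (Assumptions 1–3). Let $\pi_j$ be the arrival probability of security $j$. Let $W$ bound the common coefficient and $\delta$ the deviations from it, both measured in a norm that controls their effect on yields. Theorem 1 shows that the minimax regret, with the worst case taken also over contexts and norms, has order

$$
\Phi_d(T,W)+\sum_{j=1}^M\Phi_d(T\pi_j,\delta),\qquad 
\Phi_d(n,\delta)=\int_0^\delta u\min\Big\{n,\frac d{\psi(u)}\Big\}\,du. \tag{1}
$$

The function $\psi$ depends on the market as follows.

| Type | Market | $\psi(u)$ | Rate for $M=1$, $T\ge16d$ |
|---|---|---|---|
| A | Published price, any $N$; or cover, $N=2$ | $u$ | $d$ |
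| B | Cover, $N=3$ | $u^2\log(e+1/u)$ | $d\log\log(T/d)$ |
| C | Cover, $N\ge4$; or outcome only, any $N$ | $u^2$ | $d\log(T/d)$ |

No logarithmic factors are hidden. Our policy does not know $T$, $\pi$ or $\delta$, needs no eigenvalue condition, and pays no additive $Md$. The lower bound covers policies that submit probing quotes.

### 1.2. Related literature

**Dynamic pricing and auctions.** In regular parametric pricing models the optimal regret grows like $\log T$ [2, 3], and this growth is attainable with adversarial contexts [4]. Doubly logarithmic rates are known for noiseless valuations [5, 6], where they come from an asymmetric loss. Here the noise persists and the loss is locally quadratic. The effect of disclosure on regret in first-price auctions is studied in [7, 8], with unknown bid distributions and polynomial rates.

**Non-regular estimation.** The offline rates $1/n$, $1/\sqrt{n\log n}$ and $1/\sqrt n$ behind the three types are classical [9, 10]. Auction econometrics has long exploited parameter-dependent supports [11, 12]. The closest recent statistical work is by Compton and Schramm [13]. They express offline regression rates through the Hellinger modulus, up to logarithmic factors, for i.i.d. well-conditioned designs and unknown symmetric log-concave noise. Wu, Grama and Szpankowski [14] give horizon-free Hellinger bounds for noisy online classification with finite classes. Neither result separates our three types, which differ only by logarithms.

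**Multi-task learning.** Duan and Wang [15] adapt to unknown similarity in an offline setting. Zhang, Chen and Yan [16] obtain logarithmic regret for transfer between markets whose coefficients differ sparsely. We know of no earlier multi-task pricing result with matching sub-logarithmic bounds.

Our policy borrows three ideas. Potentials at several scales appear in [6], and clipping fine predictors around coarse ones appears in [17]. Choosing a forecast that neutralizes a weighted bet is the principle of defensive forecasting [18].

### 1.3. Organization and notation

Section 2 gives the model. Section 3 presents the policy and the main theorem, which is proved in Section 4. Supporting results are proved in Appendix A.

Constants in $\lesssim$ and $\asymp$ may depend on the noise law (hence on $N$), on $W$, and on the constants in the assumptions. They never depend on $T,M,d,\pi$ or $\delta$. We write $\operatorname{Proj}_I$ for projection onto an interval, $\log_+=\max\{\log,0\}$, and $\operatorname{soft}_a(z)=\operatorname{sgn}(z)(|z|-a)_+$.

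## 2. The Problem Setup

**Quotes and reward.** In round $t$ the dealer sees a security $Z_t\in[M]$, a context $x_t\in\mathbb R^d$, a cost $\gamma_t$, and a $C^2$ yield-to-price map $V_t$ with $V_t'<0$. It quotes a yield $r_t$, that is, the price $V_t(r_t)$. The best rival yield is

$$
y_t=b_t+\epsilon_t,\qquad b_t=\langle\theta_\star+\delta_\star^{Z_t},x_t\rangle .
$$

The noise $\epsilon_t$ has known distribution function $F$ and density $f$. It is independent of the arrival sequence and of everything determined up to the quote. The dealer wins if $y_t\le r_t$. Define

$$
R_t(r,b)=(V_t(r)-\gamma_t)F(r-b),\qquad \Gamma_t(r,b)=\sup_{r'}R_t(r',b)-R_t(r,b).
$$

The regret is $\mathsf{Regret}(T)=\mathbb E\sum_{t\le T}\Gamma_t(r_t,b_t)$.

**Disclosure.** The dealer always learns whether it won. We consider three rules.

- *Outcome only:* it learns nothing more.
- *Cover:* it sees $y_t$ exactly when it wins. This is the rule in [1].
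- *Published price:* it sees $y_t$ when it loses. Our results are the same if it also sees $y_t$ when it wins.

**Similarity.** We fix a known norm such that $|\langle\theta,x_t\rangle|\le\|\theta\|$ for all $\theta$ and $t$. We assume

$$
\|\theta_\star\|\le W,\qquad \max_j\|\delta_\star^j\|\le\delta\le2W, \tag{2}
$$

where $W\ge1$ is known and $\delta$ is not.

**Equilibrium noise.** In [1, Appendix B], $N\ge2$ dealers receive independent private shocks with distribution $G$. Shift its support to $[0,\bar\xi]$. With profits linearized in the yield, the symmetric equilibrium markup is

$$
\beta(\xi)=\xi-G(\xi)^{1-N}\int_0^\xi G(z)^{N-1}dz.
$$

Up to centering, $\epsilon_t$ is the largest of the $N-1$ rival markups. As in [1], the rivals do not react to the learner, and $\gamma_t$ is exogenous. We apply a known affine change of the yield scale so that $\epsilon_t$ has support $[0,1]$.

## 3. The Nested Multi-Task Pricing Policy

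The policy uses constants from the assumptions, so we state these first.

**Assumption 1.** On $[0,1]$, $f(z)=z^{N-2}q(z)$ for a strictly positive $q\in C^1[0,1]$.

**Assumption 2.** There are constants $\eta\in(0,1/2)$ and $K$ with the following property. Before quoting, the dealer knows a compact interval $I_t\subset[-W,W]$ containing $b_t$. For all $b,b'\in I_t$, the function $R_t(\cdot,b)$ has a unique maximizer $r_t^*(b)$, and

$$
\eta\le r_t^*(b)-b\le1-\eta,\qquad \Gamma_t(r_t^*(b'),b)\le K(b-b')^2 .
$$

The next assumption is needed only for the lower bound.

**Assumption 3.** The triple $(V_t,\gamma_t,I_t)=(V,\gamma,I)$ is fixed, and $|I|$ is a positive constant. For some $\kappa>0$, all $r$, and all $b,b'\in I$,

$$
\Gamma(r,b)\ge\kappa\min\{1,(r-r^*(b))^2\},\qquad |r^*(b)-r^*(b')|\ge\kappa|b-b'|.
$$

These assumptions can be met for every bond and every number of dealers.

**Proposition 1.**

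(i) If $G$ has a strictly positive $C^1$ density on $[0,\bar\xi]$, the equilibrium noise satisfies Assumption 1.

(ii) Let Assumption 1 hold and let $\gamma=V(v)$. Choose $z_0\in(0,1)$ such that $(F/f)'>0$ on $[0,z_0]$ and $(V-\gamma)V''<(V')^2$ on $[v-z_0,v]$. Every small enough $z_0$ qualifies. Then Assumptions 2 and 3 hold on every compact interval $I\subset[v-z_0,v)\cap[-W,W]$ of positive length.

For uniform shocks, $F/f=z/(N-1)$, so the first condition on $z_0$ is automatic. The condition on $I$ says that the dealer's break-even yield $v$ lies inside the range of rival quotes.

**Experts.** Put $\sigma_m=\psi^{-1}(d/m)$. Let $m_t$ count the arrivals of security $Z_t$ up to and including round $t$. An expert is a tuple $g=(D,\theta,\delta^1,\dots,\delta^M)$, and it predicts

$$
g_t=\big\langle\theta+\mathbf 1\{\sigma_{m_t}<D\}\,\delta^{Z_t},\,x_t\big\rangle .
$$

Thus it prices a security with the common coefficient until that security has been seen often enough.

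The prior $\Pi$ gives $D=2W2^{-l}$ probability $2^{-l-1}$, for $l\ge0$. Given $D$, the vectors are independent and uniform on centered norm balls, of radius $W$ for $\theta$ and radius $D$ for each $\delta^j$.

**Levels.** Put $\rho_0=W$. Type C has the single level $i=0$, and $\rho_1=0$. Types A and B have levels $i=0,1,2,\dots$, and for $i\ge1$,

$$
\rho_i=\tfrac\eta8\,2^{-i}\quad\text{(type A)},\qquad \rho_i=\tfrac\eta8\,e^{-2^i}\quad\text{(type B)}.
$$

In all cases $\rho_{i+1}\le\rho_i/2$. Set $a_i=\rho_{i+1}/3$.

**Algorithm 1.** Start with weights $w_{1,i}(g)=1$. In round $t$, set $I_{t,0}=I_t$ and proceed as follows.

1. For each level $i$ in turn, let $\hat b_{t,i}$ be the smallest point of $I_{t,i}$ such that
$$
\int w_{t,i}\,\phi_{t,i}\,d\Pi=0,\qquad\text{where }\ \phi_{t,i}(g)=\operatorname{soft}_{a_i}\big(\operatorname{Proj}_{I_{t,i}}(g_t)-\hat b_{t,i}\big). \tag{3}
$$
Set $I_{t,i+1}=I_{t,i}\cap[\hat b_{t,i}-\rho_{i+1},\hat b_{t,i}+\rho_{i+1}]$.
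2. Let $\hat b_t$ be the unique point common to these intervals. Quote $r_t=r_t^*(\hat b_t)$.
3. Update $w_{t+1,i}(g)=w_{t,i}(g)\big[1+\lambda\,\phi_{t,i}(g)\,s_{t,i}(y_t-\hat b_{t,i})\big]$.

The integral in (3) is continuous in $\hat b_{t,i}$, nonnegative at the left endpoint and nonpositive at the right endpoint. A smallest root therefore exists. The constant $\lambda>0$ is fixed in Section 4 and keeps all weights positive.

**Scores.** Level 0 uses $s_{t,0}(z)=F(\zeta)-\mathbf 1\{z\le\zeta\}$, with $\zeta=r_t-\hat b_{t,0}$. For $i\ge1$, let $h_i(z)=1/\operatorname{Proj}_{[2\rho_i,\eta/2]}(z)$ and

$$
s_{t,i}(z)=\begin{cases}\mathbb E h_i(\epsilon)-h_i(z)&\text{under the cover rule},\\ h_i(1-z)-\mathbb E h_i(1-\epsilon)&\text{under the published-price rule}.\end{cases}
$$

**Theorem 1.** Let $\psi$ be given by the table in Section 1.1.

(a) Suppose Assumptions 1 and 2 hold. Fix any arrival sequence, with $n_j$ arrivals of security $j$ in $T$ rounds. Contexts, bonds and costs may be chosen adaptively. For all parameters satisfying (2), Algorithm 1 has

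$$
\mathsf{Regret}(T)\lesssim\Phi_d(T,W)+\sum_j\Phi_d(n_j,\delta).
$$

For i.i.d. arrivals with law $\pi$, the bound holds with $T\pi_j$ in place of $n_j$.

(b) Suppose Assumptions 1–3 hold. Let arrivals be i.i.d. with law $\pi$. Independently, let contexts be i.i.d. uniform on the standard basis, and take the norm $\|\cdot\|_\infty$. For all $T,M,d,\pi,\delta$ and every randomized policy, even one that knows these quantities, there are parameters satisfying (2), with all $b_t\in I$, such that

$$
\mathsf{Regret}(T)\gtrsim\Phi_d(T,W)+\sum_j\Phi_d(T\pi_j,\delta).
$$

The following formulas make the rate explicit.

**Proposition 2.** For $n\ge0$ and $0<\delta\le2W$,

$$
\Phi_d(n,\delta)\asymp\begin{cases}\min\{n\delta^2,\ d\delta\}&\text{type A},\\[2pt] d\log\Big(1+\dfrac{\log(1+n\psi(\delta)/d)}{\log(e+1/\delta)}\Big)&\text{type B},\\[6pt] d\log(1+n\delta^2/d)&\text{type C}.\end{cases}
$$

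**Remark 1 (Normalization).** The Euclidean setting of [1], where $\|x_t\|_2\le\bar x$, is covered by part (a) with the norm $\bar x\|\cdot\|_2$. In part (b), multiply contexts by $\sqrt d$ and divide parameters by $\sqrt d$. The contexts then have identity second-moment matrices, and $\|\delta_\star^j\|_2\le\delta$. So the lower bound also holds under the eigenvalue assumption of [1]. In those units the two bounds agree up to factors depending on $\bar x$. We claim the exact dependence on $d$ only in normalization (2).

### 3.1. Discussion I: multi-task versus individual learning

Running Algorithm 1 separately on each security gives the bound $\sum_j\Phi_d(T\pi_j,W)$. Fix $\delta>0$ and uniform arrivals, and let $T$ grow. In types B and C, the rate (1) eventually has the same order as this bound. This agrees with the observation in [1] that the benefit of sharing data fades.

In type A the benefit is permanent. Once $T\ge Md/\delta$, the two rates are $d+Md\delta$ and $Md$. If $\delta\le1/M$, the entire book of securities is learned with regret $O(d)$, whatever $M$ and $T$ are.

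### 3.2. Discussion II: proof challenges

1. Adversarial contexts can mix well-learned and poorly learned directions, so no single accuracy describes the learner at time $t$. Level $i$ works at a resolution where an observation carries information of order $2^i$. Its threshold $a_i$ stops it from paying for finer detail.
2. A security that trades rarely must cost less than a constant. The switch $\mathbf 1\{\sigma_{m_t}<D\}$ avoids spending any prior mass on its deviation.
3. The laws of the feedback have different supports, so their Kullback–Leibler divergence can be infinite. Moreover, a probing quote at the upper endpoint is much more informative than an optimal quote in types B and C. The lower bound must charge such probes to the regret.

## 4. Proof of the Main Theorem

Write $J(u)=\psi(u)/u^2$. In all three types, $J$ is nonincreasing, $\psi(u)/u$ is nondecreasing, and $J\gtrsim1$ on $(0,2W]$. A change of variables gives

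$$
\Phi_d(n,c\delta)\ge c^2\,\Phi_d(n,\delta)\qquad(0\le c\le1). \tag{4}
$$

For integer $n$, we have $\sum_{m\le n}\min\{\delta,\sigma_m\}^2=\int_0^\delta2u\min\{n,\lfloor d/\psi(u)\rfloor\}\,du$. Hence

$$
\Phi_d(n,\min\{\delta,\sigma_1\})\le\sum_{m=1}^n\min\{\delta,\sigma_m\}^2\le2\Phi_d(n,\delta). \tag{5}
$$

### 4.1. The upper bound

We use three lemmas, proved in Appendix A.2.

**Lemma 1 (Scores).** The value $s_{t,i}(y_t-\hat b_{t,i})$ can be computed from the feedback. Write $s=s_{t,i}$ and $\mu(u)=\mathbb E\,s(\epsilon+u)$, with the expectation over $\epsilon\sim F$ only. Then $\mu$ is nondecreasing and $\mu(0)=0$. For constants $0<c_0\le1\le C_0$ and all $t,i,u$,

$$
|s|\le C_0/\rho_i,\qquad \mathbb E\,s(\epsilon+u)^2\le C_0\big(2^i+|\mu(u)|/\rho_i\big),
$$

$$
c_02^i\min\{|u|,2\rho_i\}\le|\mu(u)|\le C_0\big(2^i|u|+u^2/\rho_i\big).
$$

We take $\lambda=c_0/(4C_0)$. Since $|I_{t,i}|\le2\rho_i$, this gives $|\lambda\phi_{t,i}s_{t,i}|\le1/2$.

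Let $\mathcal G_{t,i}(g)$ be the expectation of $\log\big(w_{t+1,i}(g)/w_{t,i}(g)\big)$ given everything determined before $\epsilon_t$ is drawn. Define

$$
\bar u_{t,i}=\operatorname{Proj}_{I_{t,i}}(b_t)-\hat b_{t,i},\qquad X_{t,i}=\bar u_{t,i}^2\,\mathbf 1\{|\bar u_{t,i}|>\rho_{i+1}\},
$$

$$
\omega_i(\Delta)=\big(\Delta\min\{\Delta,\rho_i\}+2^{-i}\Delta^2\big)\mathbf 1\{\Delta>a_i\}.
$$

**Lemma 2 (Drift).** There are positive constants $C_1,C_2$ such that, for every expert $g$,

$$
X_{t,i}\le C_12^{-i}\mathcal G_{t,i}(g)+C_2\,\omega_i(|g_t-b_t|).
$$

Moreover, $\sum_i\omega_i(\Delta)\le9\Delta^2$ for all $\Delta\ge0$.

Let $\mathcal R=\Phi_d(T,W)+\sum_j\Phi_d(n_j,\delta)$.

**Lemma 3 (Prior mass).** Suppose $T\ge d$. There are sets of experts $A_i$ and numbers $\bar\Delta_t$, not depending on the contexts or the noise, such that $|g_t-b_t|\le\max\{a_i,\bar\Delta_t\}$ for all $g\in A_i$ and $t\le T$, and

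$$
\sum_{t\le T}\bar\Delta_t^2\lesssim\mathcal R,\qquad \sum_i2^{-i}\log\frac1{\Pi(A_i)}\lesssim\mathcal R .
$$

**Proof of Theorem 1(a).** From (1), $\Phi_d(T,W)\gtrsim\min\{T,d\}$. Each round costs at most $4KW^2$, so we may assume $T\ge d$.

By (3), each update preserves $\int w_{t,i}\,d\Pi=1$. Jensen's inequality then gives

$$
\frac1{\Pi(A_i)}\int_{A_i}\log w_{T+1,i}\,d\Pi\le\log\frac1{\Pi(A_i)} .
$$

The function $\omega_i$ is nondecreasing and vanishes on $[0,a_i]$. So $\omega_i(|g_t-b_t|)\le\omega_i(\bar\Delta_t)$ on $A_i$. Sum Lemma 2 over $t$, average over $A_i$, and take expectations:

$$
\mathbb E\sum_tX_{t,i}\le C_12^{-i}\log\frac1{\Pi(A_i)}+C_2\sum_t\omega_i(\bar\Delta_t).
$$

Summing over levels gives $\mathbb E\sum_{t,i}X_{t,i}\lesssim\mathcal R$.

If $b_t\ne\hat b_t$, there is a level $i$ with $b_t\in I_{t,i}\setminus I_{t,i+1}$. For that level,

$$
|\bar u_{t,i}|=|b_t-\hat b_{t,i}|>\rho_{i+1}\ge|\hat b_t-\hat b_{t,i}|,
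$$

so $(b_t-\hat b_t)^2\le4X_{t,i}$. Assumption 2 now yields $\mathsf{Regret}(T)\lesssim\mathcal R$.

For i.i.d. arrivals, condition on the arrival sequence and use the concavity of $\Phi_d(\cdot,\delta)$. ∎

### 4.2. The lower bound

Call a quote $r$ a *probe at $b$* if $r-b\notin[\eta/2,1-\eta/2]$. Assumptions 2 and 3 imply, for $b,b'\in I$,

$$
\Gamma(r,b)\gtrsim1\ \text{ for every probe at } b,\qquad \Gamma(r,b)+\Gamma(r,b')\gtrsim(b-b')^2\ \text{ for every } r. \tag{6}
$$

Let $\mathrm H^2(p,p')=\frac12\int(\sqrt p-\sqrt{p'})^2$. The next two lemmas are proved in Appendix A.3.

**Lemma 4 (Information in one quote).** For $0<u\le\eta/4$, the laws of the feedback to a quote $r$ under $b$ and under $b+u$ satisfy

$$
\mathrm H^2\lesssim\psi(u)+u\,\mathbf 1\{r\text{ is a probe at }b\}.
$$

**Lemma 5 (One unknown coefficient).** Let $b$ be uniform on an interval $B\subset I$ of length $\ell>0$, and let $b_t=b$ for $n$ rounds. Every randomized policy has expected regret $\gtrsim\Phi_1(n,\ell)$.

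**Proof of Theorem 1(b).** Let $n$ be binomial with mean $\bar n>0$, so that $\mathbb En^2\le\bar n+\bar n^2$. By Cauchy–Schwarz, for $x>0$,

$$
\mathbb E\min\{n,x\}\ge\mathbb E\frac{xn}{x+n}\ge\frac{x\bar n^2}{\mathbb E[n(x+n)]}\ge\frac{x\bar n}{x+1+\bar n}.
$$

For $x\ge1/\psi(2W)$, the right side is $\gtrsim\min\{\bar n,x\}$. Taking $x=1/\psi(u)$ and integrating gives

$$
\mathbb E\,\Phi_1(n,\ell)\gtrsim\Phi_1(\bar n,\ell)\qquad(\ell\le2W). \tag{7}
$$

Suppose $\delta>0$. Put $\ell=\min\{\delta,|I|\}$, so $\ell\gtrsim\delta$. Let every coordinate of $\theta_\star$ equal the left endpoint of $I$. Draw all coordinates of all $\delta_\star^j$ independently and uniformly from $[0,\ell]$.

Condition on the arrivals and contexts, and consider the rounds with security $j$ and the $k$th basis vector. They involve one coefficient, which occurs in no other round. Treat the other coefficients and the noise in the other rounds as part of the policy's random seed. Lemma 5 then applies to these rounds. Their number is binomial with mean $T\pi_j/d$. By (7) and (4), the Bayes regret is at least a constant times

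$$
\sum_jd\,\Phi_1(T\pi_j/d,\ell)=\sum_j\Phi_d(T\pi_j,\ell)\gtrsim\sum_j\Phi_d(T\pi_j,\delta).
$$

For a second prior, set all $\delta_\star^j=0$ and draw the coordinates of $\theta_\star$ independently and uniformly from $I$. Grouping rounds by context alone gives Bayes regret $\gtrsim\Phi_d(T,|I|)\gtrsim\Phi_d(T,W)$.

The worst-case regret is at least the larger of the two Bayes regrets. ∎

## 5. Concluding Remarks

Under the equilibrium noise of [1], the number of dealers and the disclosure rule determine the order of the regret. The cover improves on win/loss feedback in order only when at most three dealers compete. Publishing traded prices makes the regret bounded in $T$ for any fixed number of dealers. Probing never improves the order, since Algorithm 1 always quotes optimally for its current estimate.

These conclusions use an exactly known noise law, unrounded yields and interior optimal quotes. They do not cover a dealer whose cost is so low that it prefers to win every request. Algorithm 1 requires high-dimensional integrals at countably many levels, and we do not give an efficient implementation.

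## Appendix A. Omitted Proofs

### A.1. Proofs regarding the pricing model and the rates

**Proof of Proposition 1.** (i) Write $G(\xi)=\xi\tilde G(\xi)$, where $\tilde G(\xi)=\int_0^1G'(x\xi)\,dx$ is positive and $C^1$. Differentiating $\beta$ gives

$$
\beta'(\xi)=(N-1)\,G'(\xi)\,\tilde G(\xi)^{-N}\int_0^1x^{N-1}\tilde G(x\xi)^{N-1}dx .
$$

This is positive and $C^1$ on $[0,\bar\xi]$. Hence $Q=G\circ\beta^{-1}$, rescaled to $[0,1]$, is $C^2$ with $Q(0)=0$ and $Q'>0$. Since $F=Q^{N-1}$, Assumption 1 holds with $q(z)=(N-1)(Q(z)/z)^{N-2}Q'(z)$.

(ii) Define

$$
\chi(z)=\frac{F(z)}{f(z)}=\frac z{q(z)}\int_0^1x^{N-2}q(xz)\,dx,\qquad U(r)=\frac{V(r)-\gamma}{|V'(r)|}.
$$

Both functions are $C^1$. We have $\chi(0)=0$, $\chi'(0)=1/(N-1)$, $U(v)=0$ and $U'=-1+(V-\gamma)V''/(V')^2$. The conditions on $z_0$ say that $\chi'>0$ and $U'<0$, so they hold for small $z_0$.

For $b\in I$, the reward $R(r,b)$ is positive exactly when $b<r<v$. On that interval,

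$$
\partial_rR(r,b)=|V'(r)|\,f(r-b)\,\big[U(r)-\chi(r-b)\big].
$$

The bracket is positive at $r=b$ and negative at $r=v$. Its derivative in $r$ lies between two negative constants. So it has a unique zero $r^*(b)$, which is the maximizer.

The implicit function theorem gives $dr^*/db=\chi'/(\chi'-U')\asymp1$ on $I$. Also $r^*(b)-b$ is continuous with values in $(0,z_0)$, so compactness supplies $\eta$.

On a neighborhood of $r^*(b)$ whose radius is uniform in $b$, we have $f(r-b)\asymp1$. Integrating $\partial_rR$ there gives $\Gamma(r,b)\asymp(r-r^*(b))^2$. Outside that neighborhood $\Gamma\gtrsim1$, because $R$ is unimodal on $[b,v]$ and nonpositive elsewhere. This proves Assumption 3.

Finally, $r^*(b')<v$, so $R(r^*(b'),b)\ge0$ and $\Gamma(r^*(b'),b)$ is bounded. Together with the local estimate and the Lipschitz continuity of $r^*$, this supplies $K$. ∎

**Proof of Proposition 2.** In type A, $\Phi_d(n,\delta)=\int_0^\delta\min\{nu,d\}\,du$, which has the stated order.

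For types B and C, put $x=n\psi(\delta)/d$. If $x\le1$, then $\Phi_d=n\delta^2/2$, and both formulas have this order.

If $x>1$, let $\sigma=\psi^{-1}(d/n)$ and $y=\log(\delta/\sigma)$. The monotonicity of $\psi(u)/u$ and of $J$ gives $y\le\log x\le2y$. Thus $1+y\asymp\log(1+x)$. Splitting the integral at $\sigma$,

$$
\Phi_d(n,\delta)=\frac d{2J(\sigma)}+d\int_0^y\frac{dz}{J(\delta e^{-z})}.
$$

In type C this equals $d(1/2+y)$. In type B, $J(\delta e^{-z})\asymp J(\delta)+z$. The expression therefore has order $d\log\big(1+(1+y)/J(\delta)\big)$. ∎

### A.2. Proofs regarding the upper bound

**Proof of Lemma 1.** Since $|\hat b_t-\hat b_{t,i}|\le\rho_1\le\eta/2$, Assumption 2 gives

$$
r_t-\hat b_{t,i}\in[\eta/2,\,1-\eta/2]. \tag{8}
$$

*Observability.* The level-0 score depends on $y_t$ only through the outcome. For $i\ge1$, $h_i$ is constant on $[\eta/2,\infty)$. By (8), its argument lies in that set after a loss under the cover rule, and after a win under the published-price rule. In the remaining cases $y_t$ is observed.

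Every score is nondecreasing and centered, so $\mu$ is nondecreasing and $\mu(0)=0$. The bound $|s|\lesssim1/\rho_i$ follows from the definitions.

*Level 0.* Here $\mu(u)=F(\zeta)-F(\zeta-u)$. The density is bounded, and it is bounded below on $[\eta/4,1-\eta/4]$. So $\min\{|u|,\eta/4\}\lesssim|\mu(u)|\lesssim|u|$. Since $|s|\le1$ and $\rho_0=W$ is a constant, all the claims follow.

*Levels $i\ge1$, cover rule.* Put $k=N-2\in\{0,1\}$. From $h_i(y)=2/\eta+\int_{2\rho_i}^{\eta/2}z^{-2}\mathbf 1\{y\le z\}\,dz$ we get

$$
\mu(u)=\int_{2\rho_i}^{\eta/2}\frac{F(z)-F(z-u)}{z^2}\,dz .
$$

The radii were chosen so that $\int_{2\rho_i}^{\eta/2}z^{k-2}dz\asymp2^i$.

If $|u|\le\rho_i$, then $|F(z)-F(z-u)|\gtrsim|u|z^k$ on the range of integration. This gives the lower bound on $|\mu(u)|$, and monotonicity extends it to larger $|u|$. For every $u$ we have $|F(z)-F(z-u)|\lesssim|u|(z+|u|)^k$, which gives the upper bound.

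Next,

$$
\mathbb E\,s(\epsilon)^2\le\mathbb E\,h_i(\epsilon)^2\lesssim\rho_i^{k-1}+\int_{2\rho_i}^{\eta/2}z^{k-2}dz+1\lesssim2^i .
$$

Because $s$ is monotone, $\mathbb E|s(\epsilon+u)-s(\epsilon)|=|\mu(u)|$. Therefore $\mathbb E\,s(\epsilon+u)^2\le\mathbb E\,s(\epsilon)^2+2\|s\|_\infty|\mu(u)|$, as required.

*Levels $i\ge1$, published-price rule.* The density of $1-\epsilon$ is bounded, and it is bounded below on $[0,1/2]$. The preceding calculation applies to $1-\epsilon$ with $k=0$, after reversing the signs of $u$ and $s$. ∎

**Proof of Lemma 2.** Drop the indices $t,i$. Write $u=b_t-\hat b_{t,i}$, $\Delta=|g_t-b_t|$ and $\bar g=\operatorname{Proj}_{I_{t,i}}(g_t)-\hat b_{t,i}$. Then $\phi=\operatorname{soft}_a(\bar g)$ and $|\bar g-\bar u|\le\Delta$. Also $\bar u$ lies between $0$ and $u$, and $|\bar u|,|\phi|\le2\rho$.

For $|x|\le1/2$ we have $\log(1+x)\ge x-x^2$. Lemma 1 and the choice of $\lambda$ give

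$$
\mathcal G\ge\lambda\phi\mu(u)-\tfrac\lambda2|\phi\mu(u)|-\tfrac{\lambda c_0}4\,2^i\phi^2. \tag{9}
$$

If $\phi\bar u\ge0$ and $|\phi|\le\frac43|\bar u|$, then $\phi\mu(u)\ge c_02^i|\phi\bar u|\ge\frac34c_02^i\phi^2$. In that situation,

$$
\mathcal G\ge\lambda c_02^i\phi^2/8. \tag{10}
$$

Take $C_1=72/(\lambda c_0)$, and recall that $\rho_{i+1}=3a$. There are three cases.

*Case 1: $|\bar u|>3\max\{a,\Delta\}$.* Then $\phi$ has the sign of $\bar u$, and $\frac13|\bar u|\le|\phi|\le\frac43|\bar u|$. By (10), $X\le C_12^{-i}\mathcal G$.

*Case 2: $\Delta\le a$ and $|\bar u|\le3a$.* Here $X=0$. If $\phi=0$, then $\mathcal G=0$. Otherwise $|\bar g|>a\ge\Delta$, so $\bar u$ has the sign of $\phi$ and $|\bar u|\ge|\bar g|-a=|\phi|$. By (10), $\mathcal G\ge0$.

*Case 3: $\Delta>a$ and $|\bar u|\le3\Delta$.* Both $|\bar u|$ and $|\phi|$ are at most $4\min\{\Delta,\rho\}$. So $X$ and $\phi^2$ are at most $16\,\omega(\Delta)$. If $\phi u\ge0$, then (9) gives $-2^{-i}\mathcal G\lesssim\omega(\Delta)$.

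If $\phi u<0$, then $g_t$ and $b_t$ lie on opposite sides of $\hat b_{t,i}$, so $|u|\le\Delta$. By Lemma 1,

$$
|\phi\mu(u)|\lesssim\min\{\Delta,\rho\}\big(2^i\Delta+\Delta^2/\rho\big)\le2^i\omega(\Delta).
$$

Again (9) gives $-2^{-i}\mathcal G\lesssim\omega(\Delta)$. A large enough $C_2$ settles this case.

For the last claim, consider the levels with $a_i<\Delta$. The first contributes at most $\Delta$ to $\sum\min\{\Delta,\rho_i\}$. All later ones have $\rho_i<3\Delta$, and their radii sum to at most $6\Delta$. Since $\sum_i2^{-i}\le2$, we obtain $\sum_i\omega_i(\Delta)\le9\Delta^2$. ∎

**Proof of Lemma 3.** Ignore securities with $n_j=0$. Define

$$
\alpha=\min\{W,\sigma_T\},\qquad \bar\Delta_t=4\max\big\{\alpha,\min\{\delta,\sigma_{m_t}\}\big\},
$$

$$
\tau_i=\max\{a_i/8,\alpha\},\qquad \tau_{ij}=\max\{a_i/8,\sigma_{n_j}\}.
$$

Since $\sigma_m$ decreases in $m$, (5) gives $\sum_t\bar\Delta_t^2\le32\mathcal R$.

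Let $D_i$ be the smallest possible value of $D$ that is at least $\max\{\delta,\tau_i\}$. Then $D_i<2\max\{\delta,\tau_i\}$. Let $A_i$ consist of the experts with $D=D_i$ and $\|\theta-\theta_\star\|\le\tau_i$. If $\delta>\tau_i$, require also that $\|\delta^j-\delta_\star^j\|\le\tau_{ij}$ for all $j$.

*Accuracy.* Let $g\in A_i$. If $\delta\le\tau_i$, then

$$
|g_t-b_t|\le\tau_i+D_i+\delta\le4\tau_i\le\max\{a_i,\bar\Delta_t\}.
$$

Suppose $\delta>\tau_i$, and let $j=Z_t$. The common coefficient contributes an error of at most $\tau_i$. For the deviation there are two possibilities.

- If $\sigma_{m_t}\ge D_i$, it contributes at most $\delta=\min\{\delta,\sigma_{m_t}\}$.
- If $\sigma_{m_t}<D_i$, then $\sigma_{n_j}\le\sigma_{m_t}<2\delta$. It contributes at most $\tau_{ij}\le\max\{a_i/8,\,2\min\{\delta,\sigma_{m_t}\}\}$.

Each of the two contributions is at most $\frac12\max\{a_i,\bar\Delta_t\}$, which proves the accuracy claim.

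*Mass.* Let $\mathcal B$ be a norm ball of radius $D$, let $p\in\mathcal B$, and put $c=\min\{1,\tau/(2D)\}$. The set $(1-c)p+c\mathcal B$ lies in $\mathcal B$, lies within distance $\tau$ of $p$, and has relative volume $c^d$. Also $\Pi(D=D_i)\ge\tau_i/(4W)$. Hence

$$
\log\frac1{\Pi(A_i)}\le(d+1)\log\frac{4W}{\tau_i}+d\sum_j\log_+\frac{4\delta}{\tau_{ij}}. \tag{11}
$$

By the choice of radii, $u>a_i/8$ implies $J(u)\lesssim2^i$. Therefore $\sum_{i:\,a_i/8<u}2^{-i}\lesssim1/J(u)$. For $x\ge0$ and $n\ge1$, it follows that

$$
\sum_i2^{-i}\log_+\frac x{\max\{a_i/8,\sigma_n\}}
=\int_{\sigma_n<u<x}\ \sum_{i:\,a_i/8<u}2^{-i}\,\frac{du}u
\lesssim\int_{\sigma_n<u<x}\frac{u\,du}{\psi(u)}\le\frac{\Phi_d(n,x)}d .
$$

Apply this to (11) with $(n,x)=(T,W)$ and $(n,x)=(n_j,4\delta)$. The result is

$$
\sum_i2^{-i}\log\frac1{\Pi(A_i)}\lesssim d+\Phi_d(T,W)+\sum_j\Phi_d(n_j,4\delta).
$$

This is $\lesssim\mathcal R$, by (4) and because $d\lesssim\Phi_d(T,W)$ when $T\ge d$. ∎

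### A.3. Proofs regarding the lower bound

**Proof of Lemma 4.** Under every rule the feedback to $r$ is a function of $y_t$. Since $f$ has bounded variation on $\mathbb R$, data processing gives

$$
\mathrm H^2\le\tfrac12\int|f(z)-f(z-u)|\,dz\lesssim u .
$$

This covers all probes, and all quotes in type A.

Now let $\zeta=r-b\in[\eta/2,1-\eta/2]$. The probabilities $F(\zeta)$ and $F(\zeta-u)$ are bounded away from $0$ and $1$, and they differ by $O(u)$. So the outcome alone has $\mathrm H^2\lesssim u^2$.

Under the cover rule with $N\ge3$, the event of losing likewise contributes $O(u^2)$. On $(0,1]$ we have $|(\sqrt f)'(z)|^2\lesssim z^{N-4}$. The observed covers therefore contribute at most

$$
\int_0^\zeta\big(\sqrt{f(z)}-\sqrt{f(z-u)}\big)^2dz\lesssim u^{N-1}+u^2\int_{2u}^1z^{N-4}dz\lesssim\psi(u),
$$

where we split the integral at $2u$. ∎

**Proof of Lemma 5.** We use Le Cam's two-point method. The martingale step is a direct substitute for the adaptive subadditivity of Hellinger distance; compare [19].

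Let $L_m(b)$ be the expected regret in round $m$ under $b$. Let $L(b)=\sum_{m\le n}L_m(b)$, and let $\bar L$ be the average of $L$ over $B$. We may assume $\bar L<\infty$. Put

$$
\ell'=\frac{\ell}{1+\ell\bar L}.
$$

Fix $m\le n$, and set $u=c_1\min\{\ell',\psi^{-1}(1/m)\}$ for a small constant $c_1\le\eta/(8W)$. Then $u\le\min\{\ell/2,\eta/4\}$, $m\psi(u)\le c_1$ and $u\bar L\le c_1$.

Call $b$ *good* if $b,b+u\in B$ and $L(b)\le4\bar L$. By Markov's inequality, the good points have measure at least $\ell/4$.

Fix a good $b$. Let $P$ and $P'$ be the laws of the random seed and the first $m-1$ feedbacks under $b$ and $b+u$. Let $p_l$ and $p_l'$ be the conditional densities of feedback $l$. By (6), the expected number of probes at $b$ under $P$ is $\lesssim L(b)$. Lemma 4 gives

$$
\mathcal H:=\mathbb E_P\sum_{l<m}\mathrm H^2(p_l,p'_l)\lesssim m\psi(u)+uL(b)\le5c_1 .
$$

Choose $c_1$ so that $\mathcal H\le1/200$.

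Let $Y_l=\sqrt{p'_l/p_l}-1$, evaluated at the feedback received. Under $P$, its conditional mean is $-\mathrm H^2(p_l,p_l')$ and its conditional second moment is at most $2\mathrm H^2(p_l,p_l')$. By orthogonality of martingale differences,

$$
\mathbb E_P\sum_lY_l^2\le2\mathcal H\le0.01,\qquad \mathbb E_P\Big|\sum_lY_l\Big|\le\mathcal H+\sqrt{2\mathcal H}\le0.105 .
$$

With $P$-probability at least $1/2$, both $\sum_lY_l^2$ and $|\sum_lY_l|$ are at most $1/4$. On that event every $|Y_l|\le1/2$, and the likelihood ratio $\Lambda=\prod_l(1+Y_l)^2$ satisfies

$$
\log\Lambda\ge2\sum_l(Y_l-Y_l^2)\ge-1.
$$

Hence $\int\min\{dP,dP'\}=\mathbb E_P\min\{1,\Lambda\}\ge1/(2e)$.

The quote $r_m$ is the same function of the seed and feedback under both laws. By (6), $L_m(b)+L_m(b+u)\gtrsim u^2$. Integrating over good points shows that the average of $L_m$ over $B$ is $\gtrsim u^2$. Summing over $m$, and using (4) and (5) with $d=1$,

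$$
\bar L\gtrsim\sum_{m\le n}\min\{\ell',\psi^{-1}(1/m)\}^2\gtrsim\Phi_1(n,\ell').
$$

It remains to account for the scales between $\ell'$ and $\ell$. Since $J\gtrsim1$ on $(0,2W]$,

$$
\Phi_1(n,\ell)-\Phi_1(n,\ell')\le\int_{\ell'}^{\ell}\frac{du}{uJ(u)}\lesssim\log(1+\ell\bar L)\le2W\bar L .
$$

Adding the last two bounds gives $\Phi_1(n,\ell)\lesssim\bar L$. ∎
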